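# Depth of Excitatory Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-spike networks with linear response of Singh, Fono and Kutyniok when all weights are nonnegative and the result is read from one output spike. Such networks realize concave, increasing, piecewise linear functions. We prove a converse for concave piecewise linear functions on a cube whose slopes have positive entries with sum below one. The tree-depth of the graph of linear regions bounds the depth needed from above. For nondegenerate partitions whose graph has bounded degree and no cut vertex, this bound is optimal up to a constant factor, at any width. In three variables we construct, for each $M\ge2$, a function with $M$ pieces that needs exactly $M$ layers. With $L<M$ layers, weight-to-threshold ratio at most $B$ and latency at most $T$, its best approximation error has order $(BT)^{-(L-1)}$. In two variables we construct functions realized by $O(n)$ neurons with one inhibitory synapse whose exact realization without inhibition takes $\Theta(2^n)$ layers.

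**Keywords:** Expressivity, Spiking Neural Networks, Temporal Coding, Inhibition, Depth Lower Bounds, Tree-Depth

## 1 Introduction

A spiking neural network computes with the times at which its neurons fire. Its synapses are of two kinds. An excitatory synapse pushes the receiving neuron towards its threshold, and an inhibitory synapse holds it back. In the Spike Response Model (Gerstner, 1995) with a linear response and one spike per neuron, the signs of the weights govern the shape of the computed function. Following Singh, Fono and Kutyniok (2023), we call these networks LSNNs.

Singh et al. (2023) proved that an LSNN with $3L-2$ layers can emulate a ReLU network with $L$ layers on a cube. Their construction uses inhibition for every ReLU. They also proved that LSNNs with positive weights compute only concave increasing functions. These results leave open what happens when the target is itself concave and increasing. Can inhibition then be removed from the emulation, and at what cost in depth?

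Positive weights have since become a standard setting. Neuman et al. (2024) obtained approximation and generalization bounds for such networks with affine encoders and decoders, using the fact that one neuron approximates a minimum. Singh et al. (2026) described their polyhedral geometry and showed that the number of causal regions can grow exponentially with depth. Region counts, however, give no depth lower bound when the width is unrestricted. In a different model, based on spike trains, Hundrieser et al. (2025) studied how many negative weights universal representation requires.

For artificial neural networks, more is known about depth at unrestricted width. Two hidden ReLU layers realize every continuous piecewise linear (CPWL) function (Brunck et al., 2026). Input convex networks (Amos et al., 2017), which restrict the signs of the weights, need unbounded depth even in fixed dimension (Valerdi, 2024; Bakaev et al., 2025). Our lower bounds build on the latter two works, as we explain in Section 4.

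**Contributions.** We call a concave CPWL function on $[0,1]^d$ *admissible* if its slopes have positive entries with sum below one. Every concave CPWL function becomes admissible after scaling and adding a linear function. The lower bounds below hold for every width and arbitrary delays.

- **A converse with nearly optimal depth.**
  - Every admissible function has an exact excitatory realization whose depth is the tree-depth of its region graph.
  - If touching regions share a facet, and the graph has no cut vertex and maximum degree $\Delta$, this is optimal up to the factor $\Delta+1$.
- **A depth hierarchy with sharp rates.**
  - For each $M\ge 2$, some admissible function of three variables with $M$ pieces needs exactly $M$ layers.
  - Below depth $M$, each added layer improves the best error for this function by exactly one power of $BT$. Here $B$ bounds the ratio of total incoming weight to threshold, and $T$ bounds the firing times.
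- **An exponential cost for removing inhibition.**
  - One inhibitory synapse suffices to emulate any scalar ReLU network with linear overhead.
  - With none, the exact emulation of an admissible ReLU network of width five and depth $n+2$ can take $\Theta(2^n)$ layers.

**Broader impact.** Positive weights are attractive because they make firing times depend continuously on the input. Our results quantify one cost of this choice and show that a single subtraction at the output removes it.

**Outline.** Section 2 fixes the model. Section 3 states the results and sketches the arguments. Section 4 compares them with the closest work and lists limitations. Complete proofs are in Appendix A.

## 2 Spiking neural networks

### 2.1 Spiking neurons with linear response

Let $\sigma(t)=\max\{0,t\}$ and $\Omega=[0,1]^d$. As in Singh et al. (2023), the response stays linear for all time, and the incoming weights of each neuron have positive sum.

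**Definition 1.** An *LSNN* $\Phi$ of depth $L$ has layers $0,\dots,L$. On input $x\in\Omega$, layer $0$ consists of $d$ neurons firing at times $x_1,\dots,x_d$ and any number of auxiliary neurons firing at fixed nonnegative times. A neuron $v$ in a later layer fires at the first time $t=t_v(x)$ with
$$\sum_u w_{uv}\,\sigma(t-t_u(x)-d_{uv})=\theta_v. \tag{1}$$
The sum runs over the preceding layer, with weights $w_{uv}\in\mathbb R$, delays $d_{uv}\ge0$ and threshold $\theta_v>0$. Layer $L$ is a single output neuron. The *realization* $\mathcal R_\Phi$ is its firing time minus a fixed reference time. We call $\Phi$ *excitatory* if all weights are nonnegative.

A zero weight is an absent synapse, and $N(\Phi)$ denotes the number of neurons. Our constructions use one auxiliary neuron, the *clock*, which fires at time $0$.

Put $\Sigma=\{p\in\mathbb R^d:p\ge0,\ \sum_i p_i\le1\}$. We use the concavity result of Singh et al. (2023) in the following form.

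**Lemma 2.** *In an excitatory LSNN, (1) has a unique solution, and every $t_v$ is a minimum of finitely many affine functions with gradients in $\Sigma$. In particular, $t_v$ is concave, nondecreasing and $1$-Lipschitz in the maximum norm.*

*Proof.* The left side of (1) is strictly increasing once it is positive. It is the maximum of $\sum_{u\in I}w_{uv}(t-t_u-d_{uv})$ over sets $I$ of presynaptic neurons. Hence
$$t_v=\min_{I\neq\emptyset}\frac{\theta_v+\sum_{u\in I}w_{uv}(t_u+d_{uv})}{\sum_{u\in I}w_{uv}}.$$
The stated class contains the input firing times. It is closed under minima, convex combinations and adding constants. ∎

### 2.2 Target functions and their realizations

We write a concave CPWL function on $\Omega$ as $f=\min_{j\in[M]}\ell_j$. The *pieces* $\ell_j$ are distinct affine functions, and every *region* $R_j=\{x\in\Omega:f(x)=\ell_j(x)\}$ has nonempty interior.

**Definition 3.** The function $f$ is *admissible* if every $\nabla\ell_j$ lies in the interior of $\Sigma$. Its *region graph* $G_f$ on $[M]$ joins $j\ne k$ when $R_j\cap R_k\neq\emptyset$. Its *wall graph* $H_f$ joins them when this intersection has dimension $d-1$. We call $f$ *nondegenerate* if $G_f=H_f$.

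The *tree-depth* $\operatorname{td}(G)$ is $0$ if $G$ has no vertices. It is $1+\min_j\operatorname{td}(G-j)$ if $G$ is connected, and the maximum over the components otherwise. Deleting a vertex lowers it by at most one, and it exceeds the treewidth (Nešetřil and Ossona de Mendez, 2012). We need three standard consequences.

- The complete graph on $M$ vertices has tree-depth $M$.
- For $k\ge2$, the $k\times k$ grid has treewidth $k$ and hence tree-depth greater than $k$.
- A planar graph on $M$ vertices has tree-depth $O(\sqrt M)$. Indeed, deleting at most $\sqrt{8M}$ vertices leaves components of size at most $2M/3$ (Lipton and Tarjan, 1979), and one recurses.

**Definition 4.** The *excitatory depth* $D(f)$ is the least depth of an excitatory LSNN that realizes $f$ on $\Omega$. An excitatory LSNN is *$(B,T)$-bounded* if $\sum_uw_{uv}\le B\theta_v$ for every non-input neuron $v$, and all neurons fire by time $T$ on all inputs. For $B,T\ge1$ we set
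$$E_L(f;B,T)=\inf_\Phi\ \sup_{x\in\Omega}|\mathcal R_\Phi(x)-f(x)|,$$
where $\Phi$ ranges over the $(B,T)$-bounded excitatory LSNNs of depth $L$ and any width.

## 3 Main results

### 3.1 Functions expressed by excitatory LSNNs

By Lemma 2, a realizable function is concave with gradients in $\Sigma$. Away from the boundary of $\Sigma$ there is no other obstruction, and the region graph controls the depth.

**Theorem 5.** *Let $f$ be admissible with $M\ge2$ pieces.*

*(a) An excitatory LSNN of depth $\operatorname{td}(G_f)$ with at most $2M+(d+1)\operatorname{td}(G_f)$ neurons realizes $f$. In particular, $D(f)\le M$, and $D(f)=O(\sqrt M)$ if $G_f$ is planar.*

*(b) Suppose that $f$ is nondegenerate and that $G_f$ has no cut vertex and maximum degree $\Delta$. Then*
$$\frac{\operatorname{td}(G_f)}{\Delta+1}\le D(f)\le\operatorname{td}(G_f).$$
*Moreover, $E_L(f;B,T)\ge c\,(BT)^{-L}$ for all $L<\operatorname{td}(G_f)/(\Delta+1)$, where $c>0$ depends only on $f$.*

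*Sketch of proof.* For (a), delete one region and treat the components of the remaining graph recursively. Different components do not touch, so at most one of them matters at any input. One neuron can therefore combine all of them with the deleted piece.

For (b), read (1) as a partition of unity: $\sum_u w_{uv}\varphi_u=\theta_v$ with $\varphi_u=\sigma(t_v-t_u-d_{uv})$. Where $t_v$ is affine, all $\varphi_u$ are convex. Their weighted sum is constant, so they are all affine there.

Now suppose $t_v=f$ on a family of regions linked by triangles of the wall graph. Continuity forces $\varphi_u=\mu_uf+\beta_u$ on this family, with $\beta_u$ affine. Since $\sum_uw_{uv}\mu_u=0$, some nonzero $\varphi_u$ has $\mu_u\le0$, and it vanishes on at most one region. On all the other regions, $t_u$ equals $(1-\mu_u)f$ up to an affine function. Thus a step back through the network loses only one region, however many synapses the neuron has. ∎

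The region graph is planar for every nondegenerate function of two variables.

**Remark 6.** The hypotheses cannot simply be dropped. The function $\min\{x_1,x_2\}$ has gradients in $\Sigma$, but no excitatory LSNN realizes it. Part (b) fails if cut vertices or degenerate partitions are allowed. The examples are in Appendix A.6.

### 3.2 A depth hierarchy with sharp approximation rates

The bound $D(f)\le M$ is attained in three variables. The resulting hierarchy also shows in the approximation error.

**Theorem 7.** *For every $M\ge2$ there is an admissible $f_M:[0,1]^3\to\mathbb R$ with $M$ pieces and $D(f_M)=M$. There are $c,C>0$, depending only on $M$, such that*
$$c\,(BT)^{-(L-1)}\le E_L(f_M;B,T)\le C\,(BT)^{-(L-1)}$$
*for all $1\le L<M$, $B\ge1$ and $T\ge2L+2$.*

*Sketch of proof.* The moment curve gives $M$ regions of which any two share a wall. A quantitative form of the argument above loses one region and a factor $O(BT)$ in accuracy per layer. A differential inequality shows that no first-layer neuron comes close to $f_M$ on two regions. For the upper bound, each layer divides the previous error by a factor of order $BT$. ∎

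So $M$ layers and $6M$ neurons realize $f_M$ exactly. With $2\le L<M$ layers, error $\varepsilon$ requires $BT=\Omega(\varepsilon^{-1/(L-1)})$ at any width.

### 3.3 Bounds on the depth needed to emulate ReLU networks

The familiar device of carrying a signal as a difference of two convex or concave functions (see Zhang et al., 2018) removes all inhibitory synapses but one.

**Proposition 8.** *Let $\Psi$ be a ReLU network with scalar output and depth $L$, that is, with $L-1$ hidden layers. An LSNN of depth $2L$ with at most $4N(\Psi)+2L$ neurons and one negative weight realizes the same function on $\Omega$.*

Two hidden ReLU layers realize every CPWL function on $\mathbb R^d$ (Brunck et al., 2026, Theorem 1). With one inhibitory synapse, six spiking layers therefore realize every $f_M$. Removing this last synapse can cost exponentially many layers.

**Theorem 9.** *For every $n\ge3$ there is an admissible $g_n:[0,1]^2\to\mathbb R$, with at most $(2^n+1)^2$ pieces and a planar region graph, such that:*

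*(a) A ReLU network of width $5$ and depth $n+2$ realizes $g_n$. So does an LSNN with $O(n)$ neurons and one negative weight.*

*(b) $2^n/28\le D(g_n)\le C\,2^n$ for an absolute constant $C$.*

*Sketch of proof.* The regions of $g_n$ form a hexagonal tiling. A ReLU network folds the tiling onto two regions in $n$ steps. The wall graph contains a grid of side $2^n/4$, which forces a large tree-depth. ∎

This also shows that the planar bound in Theorem 5(a) has the optimal order.

## 4 Discussion

The emulation theorem of Singh et al. (2023) can be improved to use a single inhibitory synapse. It has no excitatory version with polynomial overhead, even for targets in two variables that excitatory networks can realize.

The closest results concern input convex networks. Valerdi (2024) used cyclic polytopes to obtain unbounded depth in dimension four. Bakaev et al. (2025) proved that the maximum of $k$ numbers needs $k-1$ hidden layers. They also gave functions on $\mathbb R^3$ that have ReLU networks of size $O(k^2)$ and input convex depth between $k$ and $O(k^2)$. Their proof follows chains of triangles backwards through the network and deletes one vertex per layer. We take this strategy from them, and our examples are analogues of these cyclic and planar constructions. The rigidity of chains of triangles goes back to Shephard (1963).

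Those theorems do not transfer layer by layer to LSNNs. An excitatory neuron with $k$ inputs has their minimum as its large-scale limit. On $\mathbb R^k$, the negative of its firing time therefore already needs $k-1$ input convex layers. The new ingredients here are the partition of unity argument for this implicitly defined gate, its sharp quantitative form, and the construction that matches the lower bound through tree-depth.

**Limitations.** The lower bounds concern a result read from one spike. They fail for decoders that subtract firing times, such as those of Neuman et al. (2024), because such a decoder can replace the inhibitory synapse of Proposition 8. The exponential gap concerns exact realization: if $BT$ may grow, two layers approximate every admissible function. We have not optimized the constants in the error bounds. The worst-case depth for degenerate planar partitions remains open, as does the effect of a response of finite duration.

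## Appendix A. Proofs

**Outline.** Section A.1 introduces two gates and proves Proposition 8. Sections A.2 and A.3 prove the two parts of Theorem 5. Sections A.4 and A.5 prove Theorems 7 and 9. Section A.6 justifies Remark 6.

### A.1 Two spiking gates

For $\lambda>0$, let $\Gamma_\lambda(y_0;y_1,\dots,y_k)$ be the unique solution $g$ of
$$g+\lambda\sum_{i=1}^k\sigma(g-y_i)=y_0. \tag{2}$$
The left side is strictly increasing in $g$. With $y_*=\min_{0\le i\le k}y_i$, substitution into (2) gives
$$y_*\le\Gamma_\lambda(y_0;y_1,\dots,y_k)\le y_*+\frac{y_0-y_*}{1+\lambda}, \tag{3}$$
$$\Gamma_\lambda\big(y_0;\,y+(y-y_0)/\lambda\big)=\min\{y_0,y\}, \tag{4}$$
$$\Gamma_\lambda(\alpha y_0+\beta;\alpha y_1+\beta,\dots,\alpha y_k+\beta)=\alpha\,\Gamma_\lambda(y_0;y_1,\dots,y_k)+\beta\qquad(\alpha>0). \tag{5}$$

We say that a neuron $v$ *carries* a function $y$ if $t_v-y$ is constant on $\Omega$.

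**Lemma 10.** *Let distinct neurons of one layer carry continuous functions $y_0,\dots,y_k$. A neuron of the next layer can carry*

*(i) $\sum_ic_iy_i$, using the weights $c_i$, for any reals $c_i$ with sum $1$;*

*(ii) $\Gamma_\lambda(y_0;y_1,\dots,y_k)$, using the weights $1,\lambda,\dots,\lambda$.*

*Proof.* For (i), choose delays so that the spikes arrive at times $y_i+K$ for one large constant $K$. Up to the last arrival, the potential is bounded uniformly in $x$. With a threshold $\theta$ above this bound, the neuron fires at $\sum_ic_iy_i+K+\theta$.

For (ii), let $g$ solve (2) and take $\theta>\max_\Omega(y_0-g)$. Let spike $0$ arrive at $y_0+K-\theta$ and the others at $y_i+K$. By (2), the potential at time $g+K$ is $\theta$. ∎

In particular, (i) relays a function from one layer to the next.

*Proof of Proposition 8.* Relay the clock through the network. Say that a layer *stores* $z$ if $z=K(y-y')$, where $K>0$ and two neurons of the layer carry $y$ and $y'$. Layer $0$ stores each $x_i$.

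Swapping the two members of a pair where needed, we can write any affine function of stored signals as $z=b+\sum_iK_i(y_i-y_i')$ with $K_i\ge0$. Put
$$K=1+\sum_iK_i,\qquad y=\frac{b+\sum_iK_iy_i}{K},\qquad y'=\frac{\sum_iK_iy_i'}{K}.$$
By Lemma 10(i), with weight $1/K$ on the clock, the next layer stores $z=K(y-y')$ using nonnegative weights. Since $\Gamma_1(y;y')=y-\sigma(y-y')/2$, one more excitatory layer stores $\sigma(z)=2K\big(y-\Gamma_1(y;y')\big)$.

Layer $2L-1$ thus stores the output of $\Psi$. A final neuron with weights $K,-K,1$ on $y$, $y'$ and the clock carries that output. Each neuron of $\Psi$ costs at most four neurons, and there are $2L$ clock neurons. ∎

### A.2 Realizing admissible functions

*Proof of Theorem 5(a).* The graph $G_f$ is connected because $\Omega$ is. Let $L=\operatorname{td}(G_f)$. The recursion that defines tree-depth gives a rooted tree with $M$ nodes and $L$ levels. Its nodes are connected sets $U\subseteq[M]$, and its root is $[M]$. Each node $U$ has a chosen vertex $j(U)\in U$, and its children are the components of $U\setminus\{j(U)\}$. Write $\ell_U=\ell_{j(U)}$ and $f_U=\min_{j\in U}\ell_j$.

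**Step 1: a formula for $f$.** Put $A_U(y)=y+(y-\ell_U)/\lambda$. From the leaves upwards, define
$$g_U=\Gamma_\lambda\big(\ell_U;\ (A_U(g_V))_{V\text{ child of }U}\big).$$
At a leaf this means $g_U=\ell_U$. By (3) and induction, $g_U\to f_U$ and $A_U(g_V)\to f_V$ uniformly as $\lambda\to\infty$.

By compactness there is $\gamma>0$ such that $\max\{\ell_j,\ell_k\}>f+2\gamma$ on $\Omega$ for all nonadjacent $j\ne k$. Take $\lambda$ so large that $A_U(g_V)\ge f_V-\gamma$ for every node $U$ and child $V$. With $\tau=f+\gamma$, we claim that
$$\min\{g_U,\tau\}=\min\{f_U,\tau\}\quad\text{on }\Omega. \tag{6}$$

This is clear at leaves. For an inner node, fix $x$ and a child $V$ that minimizes $f_V(x)$. No edge joins two different children. Every other child $V'$ therefore has $f_{V'}(x)>f(x)+2\gamma$, and so $A_U(g_{V'})(x)>\tau(x)$. These children contribute nothing to the left side of (2) for $g\le\tau(x)$. Using (4) and induction, we obtain at $x$
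$$\min\{g_U,\tau\}=\min\{\Gamma_\lambda(\ell_U;A_U(g_V)),\tau\}=\min\{\ell_U,g_V,\tau\}=\min\{\ell_U,f_V,\tau\}=\min\{f_U,\tau\}.$$
This proves (6). At the root it gives $g_{[M]}=f$.

**Step 2: removing the subtractions.** Let $P_{[M]}$ be the identity, and let $P_V=P_U\circ A_U$ for each child $V$ of $U$. Each $P_U$ has the form $y\mapsto\alpha y+\beta$ with $\alpha>0$ and $\beta$ affine in $x$. By (5),
$$P_U(g_U)=\Gamma_\lambda\big(P_U(\ell_U);\ (P_V(g_V))_{V\text{ child of }U}\big).$$
The affine function $P_U(\ell_U)$ tends to $\ell_U$ as $\lambda\to\infty$. Since $f$ is admissible, its gradient lies in $\Sigma$ for large $\lambda$. Up to a constant, it is then a convex combination of $x_1,\dots,x_d$ and $0$.

**Step 3: the network.** Relay the inputs and the clock up to layer $L-1$, which uses $(d+1)L$ neurons. For a node $U$ at distance $k$ from the root, place a neuron carrying $P_U(g_U)$ in layer $L-k$. At a leaf, use Lemma 10(i). At an inner node, use Lemma 10(ii), with one further neuron in layer $L-k-1$ carrying $P_U(\ell_U)$. This adds at most $2M$ neurons, and all weights are nonnegative. ∎

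### A.3 Lower bounds on the depth

Fix an admissible $f$ with $M\ge2$ pieces, and write $R_U=\bigcup_{j\in U}R_j$. Let
$$\mathcal V=\{\mu f+\beta:\ \mu\in\mathbb R,\ \beta\text{ affine}\}.$$
If $\mu f+\beta$ vanishes on two regions $R_j$ and $R_k$, then $\mu(\ell_j-\ell_k)=0$, so $\mu=0$ and $\beta=0$. This gives the following fact.

**(N)** For $j\neq k$, the supremum norm over $R_j\cup R_k$ is a norm on the finite-dimensional space $\mathcal V$.

Call a set $U\subseteq[M]$ with $|U|\ge2$ *rigid* if every function on $R_U$ that is affine on each $R_j$, $j\in U$, is the restriction of an element of $\mathcal V$. Call $j$ *regular* if its neighbours in $H_f$ induce a nonempty connected subgraph. Let $\overline W$ denote a set $W$ together with its neighbours in $H_f$.

**Lemma 11.** *Every clique of $H_f$ with at least two vertices is rigid. If $W$ is a nonempty set of regular vertices that is connected in $H_f$, then $\overline W$ is rigid.*

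*Proof.* Let $U$ be the set in question, and let a function on $R_U$ equal the affine function $a_j$ on $R_j$. For an edge $jk$ of $H_f$ inside $U$, the difference $a_j-a_k$ vanishes on the wall $R_j\cap R_k$. Hence $a_j-a_k=\mu_{jk}(\ell_j-\ell_k)$ for a scalar $\mu_{jk}$.

Any three pieces are affinely independent. Otherwise one would be a proper convex combination of the other two, and its region would have empty interior. Summing the relations around a triangle of $H_f$ now shows that its three scalars agree.

In a clique, all scalars therefore agree. At a regular vertex of $W$, the scalars of all incident edges agree. As $W$ is connected, so do the scalars of all edges that meet $W$. In both cases $U$ is connected by edges with one common scalar $\mu$, so $a_j-\mu\ell_j$ does not depend on $j$. ∎

A function $y$ is an *$(a,\varepsilon)$-copy on $U$* if $|y-\alpha f-\beta|\le\varepsilon$ on $R_U$ for some $\alpha\ge a$ and some affine $\beta$.

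**Lemma 12.** *For every $a\in(0,1]$ there is $C=C(f,a)$ with the following property. Let $v$ be a non-input neuron of a $(B,T)$-bounded excitatory LSNN, where $B,T\ge1$. Let $U$ be rigid, let $\varepsilon>0$, and let $t_v$ be an $(a,\varepsilon)$-copy on $U$. Then there are a presynaptic neuron $u$ and an index $j\in U$ such that $t_u$ is an $(a/2,\,CBT\varepsilon)$-copy on $U\setminus\{j\}$.*

*Proof.* There are finitely many sets $U$, so all constants below can be chosen to depend only on $f$ and $a$. We write $\|\cdot\|$ for the supremum norm on $R_U$. The oscillation of a function is its maximum minus its minimum on $R_U$.

Put $\eta=BT\varepsilon$. By Lemma 2, each $t_u-(a/2)f$ has oscillation at most $2$. The conclusion is therefore trivial if $\eta$ exceeds a fixed constant. We assume $\eta\le\eta_0$ for a constant $\eta_0\le1$ chosen below.

Rescale the weights $w_u=w_{uv}$ and the threshold $\theta$ so that $\sum_uw_u=1$. Then $\theta\ge1/B$. Choose $h=\alpha f+\beta$ with $\alpha\ge a$ and $\|t_v-h\|\le\varepsilon$, and set
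$$y_u=t_u+d_{uv},\qquad\varphi_u=\sigma(h-y_u).$$
The oscillation of $h$ is at most $3$. Each $\varphi_u$ is convex on every $R_j$, has oscillation at most $4$, and satisfies $0\le\varphi_u\le2T$ on $R_U$. By (1),
$$\Big\|\sum_uw_u\varphi_u-\theta\Big\|\le\varepsilon. \tag{7}$$

**Step 1: on average, $\varphi_u$ is close to $\mathcal V$.** Let $X_j$ be the vertex set of $R_j$. Its mean $b_j$ is an interior point of $R_j$. Define the linear functional
$$J(\varphi)=\sum_{j\in U}\Big(\frac1{|X_j|}\sum_{x\in X_j}\varphi(x)-\varphi(b_j)\Big).$$
It vanishes on constants, so (7) gives $\sum_uw_uJ(\varphi_u)\le2M\varepsilon$.

Fix $u$, and let $a_j$ be a supporting affine function of $\varphi_u|_{R_j}$ at $b_j$. The function $\varphi_u-a_j$ is convex and nonnegative on $R_j$. Its mean over $X_j$ is the $j$-th term of $J(\varphi_u)$, and its maximum is attained in $X_j$. Hence $0\le\varphi_u-a_j\le CJ(\varphi_u)$ on $R_j$. It follows that
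$$\max_{j,k\in U}\ \sup_{R_j\cap R_k}|a_j-a_k|\le CJ(\varphi_u),$$
where empty intersections are omitted.

The left side is a seminorm on the finite-dimensional space of tuples $(a_j)_{j\in U}$. By rigidity, its null space consists of the tuples $(\mu\ell_j+\beta)_{j\in U}$. A seminorm in finite dimension bounds the distance to its null space up to a constant. So there is $\psi_u=\mu_uf+\beta_u\in\mathcal V$ with $e_u:=\|\varphi_u-\psi_u\|\le CJ(\varphi_u)$. Summing over $u$ gives
$$\sum_uw_ue_u\le C_1\varepsilon. \tag{8}$$

**Step 2: choosing the synapse.** Put $n_u=\min\{\|\varphi_u\|,1\}$. Then $\varphi_u\le2Tn_u$, and $\varphi_u$ has oscillation at most $4n_u$. By (N), every $\psi=\mu f+\beta$ satisfies $|\mu|\le C\|\psi-b\|$ for all constants $b$. We apply this to $\psi_u$ and, using (7) and (8), to $\sum_uw_u\psi_u$. This gives
$$|\mu_u|\le C(n_u+e_u),\qquad\Big|\sum_uw_u\mu_u\Big|\le C\varepsilon.$$
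Let $I=\{u:\mu_u\le a/2\}$ and $s=\sum_{u\in I}w_un_u$. Then
$$\frac a2\sum_{u\notin I}w_u\le\sum_{u\notin I}w_u\mu_u\le C\varepsilon+\sum_{u\in I}w_u|\mu_u|\le C(s+\varepsilon).$$
Together with (7), this yields
$$\frac1B\le\theta\le\varepsilon+2T\Big(s+\sum_{u\notin I}w_u\Big)\le C_2T(s+\varepsilon).$$
For $\eta_0\le1/(2C_2)$ we obtain $s\ge1/(2C_2BT)$. By (8), some $u\in I$ therefore satisfies
$$n_u>0\quad\text{and}\quad e_u\le\rho\,n_u,\qquad\text{where }\rho=2C_1C_2\eta.$$
We fix this $u$ and drop the subscript.

**Step 3: at most one region is lost.** By (N), there is $c\in(0,1]$ such that every element of $\mathcal V$ has supremum norm at least $2c\|\cdot\|$ on any two regions of $U$. Choose $\eta_0$ so small that $\rho\le c/3$. Then $\|\psi\|\ge n-e\ge n/2$. Hence, with at most one exception $j$, each region $R_k$ with $k\in U$ contains a point $z$ with $|\psi(z)|\ge cn$. If there is no exception, choose $j$ arbitrarily. Since $\psi\ge-e>-cn$ on $R_U$, we have $\psi(z)\ge cn$.

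Let $k\ne j$ and $x\in R_k$. Put $r=3\rho/c\le1$ and $x'=(1-r)x+rz$. As $\psi$ is affine on $R_k$,
$$\psi(x')\ge-e+3\rho n>e.$$
Thus $\varphi(x')>0$, which means $y(x')=h(x')-\varphi(x')$. For $g=h-\psi$ we get $|y(x')-g(x')|\le e\le\rho$.

Lemma 2 gives $|y(x)-y(x')|\le r$. The function $g$ is affine on $R_k$ and has oscillation at most $3+4+2e\le9$, so $|g(x)-g(x')|\le9r$. Therefore $|y-g|\le\rho+10r\le C\eta$ on $R_{U\setminus\{j\}}$. The coefficient of $f$ in $g$ is $\alpha-\mu\ge a/2$, and $y-t_u$ is constant. ∎

**Proposition 13.** *Let $H_f$ have maximum degree at most $\Delta$, and let $W$ be a set of regular vertices. If $L(\Delta+1)<\operatorname{td}(H_f[W])$, then $E_L(f;B,T)\ge c\,(BT)^{-L}$ with $c=c(f)>0$. In particular, $D(f)\ge\operatorname{td}(H_f[W])/(\Delta+1)$.*

*Proof.* Let a $(B,T)$-bounded excitatory LSNN of depth $L$ have error at most $\varepsilon>0$. For $i=0,\dots,L$ we find a connected set $W_i\subseteq W$ and a neuron $v_i$ in layer $L-i$ such that

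- $\operatorname{td}(H_f[W_i])>(L-i)(\Delta+1)$;
- $t_{v_i}$ is a $(2^{-i},(CBT)^i\varepsilon)$-copy on $\overline{W_i}$.

Since $L<M$, one constant $C=C(f)$ serves for all steps.

Start with the output neuron and a component of $H_f[W]$ of largest tree-depth. Given $W_i$ and $v_i$ with $i<L$, Lemmas 11 and 12 provide $v_{i+1}$ and a lost index $j$. Delete $j$ and its neighbours from $W_i$, which lowers the tree-depth by at most $\Delta+1$. Let $W_{i+1}$ be a remaining component of largest tree-depth. Then $\overline{W_{i+1}}\subseteq\overline{W_i}\setminus\{j\}$, as required.

The set $W_L$ is nonempty, so $\overline{W_L}$ has at least two elements. The input firing time $t_{v_L}$ is affine. By (N), $(CBT)^L\varepsilon$ is therefore bounded below by a positive constant. The last assertion follows because every excitatory LSNN is $(B,T)$-bounded for some $B$ and $T$. ∎

*Proof of Theorem 5(b).* Since $H_f=G_f$, it suffices to show that every vertex $j$ is regular. The function $q=\min_{k\ne j}\ell_k-\ell_j$ is concave, and it is positive at an interior point $x_0$ of $R_j$. The set $\{q\le0\}=\bigcup_{k\ne j}R_k$ is nonempty, and it is connected because $j$ is not a cut vertex.

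For $x$ in this set, $q$ has exactly one zero on the segment from $x_0$ to $x$. By uniqueness and compactness, this zero depends continuously on $x$. The image of this map is $\{q=0\}=\bigcup_{k\ne j}(R_j\cap R_k)$, which is thus connected. A connected finite union of nonempty closed sets has a connected intersection graph. Hence the neighbours of $j$ induce a connected subgraph. Now apply Proposition 13 with $W=[M]$. ∎

### A.4 The hierarchy in three variables

Introduce coordinates $z\in\mathbb R^3$ by
$$x=\big(\tfrac12,\tfrac12,\tfrac12\big)+\tfrac14\,(z_1+z_2,\ z_1+z_3,\ z_2+z_3).$$
For $k\in[M]$, put $s_k=k/(8M)$ and $q_k(z)=s_kz_1+s_k^2z_2+s_k^3z_3+s_k^4$. Define
$$f_M(x)=\tfrac14(x_1+x_2+x_3)+\kappa\min_{k\in[M]}q_k(z),$$
where $\kappa>0$ is small enough to make $f_M$ admissible.

For $j\ne k$, let $z^{jk}$ list the coefficients of $s,s^2,s^3$ in $(s-s_j)^2(s-s_k)^2$. These have absolute value at most $1/2$, so $z^{jk}$ corresponds to an interior point of $\Omega$. Moreover,
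$$q_i(z^{jk})=(s_i-s_j)^2(s_i-s_k)^2-s_j^2s_k^2.$$
Exactly $q_j$ and $q_k$ are minimal at this point. So $f_M$ has $M$ pieces, and its wall graph is complete.

**Lemma 14.** *There is $c=c(M)>0$ with the following property. If the firing time of a first-layer neuron of an excitatory LSNN is an $(a,\varepsilon)$-copy of $f_M$ on two regions, then $\varepsilon\ge ca$.*

*Proof.* Let $Q(\nu)=2\nu_2^2+2\nu_3^2-\nu_1^2$, and let $\mathcal Q=Q(\nabla_z)$ be the corresponding differential operator. Let $y$ be concave and CPWL, and let $\chi$ be smooth with compact support in the interior of the domain. Integrating by parts twice gives
$$\int y\,\mathcal Q\chi\,dz=-\sum_{\text{walls }F\text{ of }y}c_F\,Q(\nu_F)\int_F\chi. \tag{9}$$
Here $\nu_F$ is a unit normal in $z$-coordinates, and $c_F>0$ is the length of the jump of the gradient.

We claim that $Q\ge0$ on every wall normal of a first-layer firing time $t_v$. On each region of $t_v$, the functions $\sigma(t_v-t_u-d_{uv})$ are convex with constant weighted sum, so they are affine. Each is thus either zero on the region or positive throughout its interior. The set of positive ones determines the piece through (1).

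Across a wall, one of these functions must therefore change from positive to zero. Its gradient on the positive side is a nonzero normal of the wall. In $x$-coordinates this gradient is $n=p-\mathbf e_i$, where $p\in\Sigma$ and $i\in\{0,1,2,3\}$. Here $\mathbf e_1,\mathbf e_2,\mathbf e_3$ are the unit vectors, and $\mathbf e_0=0$ stands for an auxiliary neuron.

Put $n_0=-(n_1+n_2+n_3)$. The numbers $n_0,\dots,n_3$ sum to zero, and all except $n_i$ are nonnegative. Hence $|n_1+n_2|$, $|n_1+n_3|$ and $|n_2+n_3|$ are the pairwise sums of three nonnegative numbers. In $z$-coordinates the normal $\nu$ is proportional to $(n_1+n_2,\,n_1+n_3,\,n_2+n_3)$. So $|\nu_1|\le|\nu_2|+|\nu_3|$, which proves the claim. By (9), $\int t_v\,\mathcal Q\chi\le0$ whenever $\chi\ge0$.

The wall of $f_M$ between $R_j$ and $R_k$ has normal $(1,\ s_j+s_k,\ s_j^2+s_js_k+s_k^2)$. Since $s_j,s_k\le1/8$, the form $Q$ is negative on it. Fix a bump function $\chi\ge0$ that is positive at $z^{jk}$ and supported in the interior of $R_j\cup R_k$. Then $\int f_M\,\mathcal Q\chi>0$ by (9). If $|t_v-\alpha f_M-\beta|\le\varepsilon$ on $R_j\cup R_k$ with $\alpha\ge a$, then
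$$a\int f_M\,\mathcal Q\chi\le\int(\alpha f_M+\beta-t_v)\,\mathcal Q\chi\le\varepsilon\int|\mathcal Q\chi|.$$
There are finitely many pairs $j,k$, so the lemma follows. ∎

*Proof of Theorem 7.* **Lower bound.** Let a $(B,T)$-bounded excitatory LSNN of depth $L<M$ have error at most $\varepsilon>0$. By Lemma 11, every set of at least two regions is rigid. Apply Lemma 12 a total of $L-1$ times, starting at the output. This gives a first-layer neuron whose firing time is a $(2^{1-L},(CBT)^{L-1}\varepsilon)$-copy on $M-L+1\ge2$ regions. Lemma 14 yields $\varepsilon\ge c\,(BT)^{-(L-1)}$. In particular $D(f_M)\ge M$, and Theorem 5(a) gives equality.

**Upper bound.** The construction works for any admissible $f$ with $M$ pieces. Subtract a constant so that $f(0)=0$. Then $0\le f\le\ell_j\le2$ on $\Omega$. Put $\tau=(T-2)/L\ge2$ and $\lambda=(B\tau-1)/M$. Define
$$y_1=\ell_1,\qquad y_{k+1}=\Gamma_\lambda(y_k;\ell_1,\dots,\ell_M).$$
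By (3), $0\le y_{k+1}-f\le(y_k-f)/(1+\lambda)$. Since $1+\lambda\ge B\tau/M\ge BT/(2LM)$,
$$0\le y_L-f\le2\,\big(2LM/(BT)\big)^{L-1}.$$

We build layer $k$ from neurons that fire at $k\tau+\ell_j$, for $j\in[M]$, and at $k\tau+y_k$. In layer $L$ we keep only the last of these.

- In layer $1$, a neuron for $\ell_j$ has the entries of $\nabla\ell_j$ as weights, and a weight on the clock that brings their sum to $1$. Its delays are zero and its threshold is $\tau+\ell_j(0)$.
- In later layers, $\ell_j$ is relayed with weight $1$, delay $0$ and threshold $\tau$.
- The neuron for $y_{k+1}$ has threshold $\tau$. It receives $y_k$ with weight $1$ and delay $0$, and each $\ell_j$ with weight $\lambda$ and delay $\tau$. Since $y_k-y_{k+1}\le\tau$, equation (2) shows that it fires at $(k+1)\tau+y_{k+1}$.

All neurons fire by time $L\tau+2=T$. Every ratio of total weight to threshold is at most $(1+M\lambda)/\tau=B$. ∎

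### A.5 The exponential separation

*Proof of Theorem 9.* Let $m=2^n$ and $\Lambda=\{(i,j)\in\mathbb Z^2:i+j\text{ even}\}$. For $z\in\mathbb R^2$, put
$$F(z)=\min_{(i,j)\in\Lambda}\big((z_1-i)^2+3(z_2-j)^2\big)-z_1^2-3z_2^2=\min_{(i,j)\in\Lambda}\big(i^2+3j^2-2iz_1-6jz_2\big),$$
and define
$$g_n(x)=\frac{x_1+x_2}{3}+\frac{F(mx)}{24m^2}.$$

For $z\in[0,m]^2$, the minimum is attained with $0\le i,j\le m$. Indeed, moving an outside coordinate by $2$ towards this range does not increase the distance. So $g_n$ has at most $(m+1)^2$ pieces. Their gradients $(\frac13-\frac{i}{12m},\ \frac13-\frac{j}{4m})$ have entries in $[\frac1{12},\frac13]$, so $g_n$ is admissible.

After the second coordinate is stretched by $\sqrt3$, the regions of $F$ are the regular hexagonal Voronoi cells of a triangular lattice. The cell of $(i,j)$ lies in $[i-1,i+1]\times[j-\frac23,j+\frac23]$. It meets only the six cells at offsets $(\pm2,0)$ and $(\pm1,\pm1)$. Hence $G_{g_n}$ is planar and has maximum degree at most $6$.

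**Part (b).** The upper bound follows from Theorem 5(a). For the lower bound, take
$$W=\{(m/2+r-s,\ 2+r+s):\ r,s\in\mathbb Z,\ 0\le r,s<m/4\}\subset\Lambda.$$
Since $m\ge8$, the cells of $W$ lie in the open square $(0,m)^2$. Each has six neighbours that form a cycle in $H_{g_n}$, so each is regular. The graph $H_{g_n}[W]$ contains a grid of side $m/4$. Proposition 13 with $\Delta=6$ gives $D(g_n)\ge m/28$.

**Part (a).** We fold the domain, in the manner of Montúfar et al. (2014) and Yarotsky (2017). Put $z^0=mx$. For $k=1,\dots,n$ and $i=1,2$, let
$$c_k=m/2^k,\qquad r_i^k=\sigma(z_i^{k-1}-c_k),\qquad z_i^k=z_i^{k-1}-2r_i^k\in[0,c_k].$$
Reflecting a coordinate about an integer preserves $\Lambda$. Also $(z_i^{k-1})^2-(z_i^k)^2=4c_kr_i^k$. The first formula for $F$ therefore gives
$$F(z^{k-1})=F(z^k)-4c_k(r_1^k+3r_2^k).$$
On $[0,1]^2$, one of $(0,0)$ and $(1,1)$ is a nearest lattice point, so $F(z^n)=-\sigma(2z_1^n+6z_2^n-4)$. Define the nonnegative quantities
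$$S_0=\frac{2-x_1-x_2}{3},\qquad S_k=S_{k-1}+\frac{c_k(r_1^k+3r_2^k)}{6m^2}.$$
Then
$$g_n(x)=\frac23-S_n-\frac{\sigma(2z_1^n+6z_2^n-4)}{24m^2}.$$
For $k\le n$, hidden layer $k$ holds the five nonnegative values $z_1^{k-1},z_2^{k-1},r_1^k,r_2^k,S_{k-1}$. Hidden layer $n+1$ holds $S_n$ and the last ReLU. This is a ReLU network of width $5$ and depth $n+2$. Proposition 8 turns it into the required LSNN. ∎

### A.6 The examples in Remark 6

**The minimum.** Suppose a non-input neuron $v$ of an excitatory LSNN carries $\min\{x_1,x_2\}$ on $[0,1]^2$. Put $\varphi_u=\sigma(t_v-t_u-d_{uv})$ for each presynaptic $u$. On the triangle $x_1\le x_2$, Lemma 2 shows that each $\varphi_u$ is nondecreasing in $x_1$ and nonincreasing in $x_2$. Their weighted sum is constant, so each is constant on this triangle. The same holds on the other triangle, and hence on the square. Some $\varphi_u$ is positive, so $u$ also carries the minimum. Repeating the argument leads to an input neuron, whose firing time is affine. This is a contradiction.

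**Cut vertices.** An admissible function of one variable has the form $f(x)=b_0+px-\sum_k\kappa_k\sigma(x-b_k)$, with $\kappa_k>0$ and $\sum_k\kappa_k<p<1$. For large $\lambda$ it is, up to a constant, a convex combination of $x$, $0$ and the functions
$$\Gamma_\lambda(x;b_k)=x-\frac{\lambda}{1+\lambda}\,\sigma(x-b_k).$$
So $D(f)\le2$ by Lemma 10. Its region graph is a path, and paths have unbounded tree-depth.

**Degenerate partitions.** For the same $f$, the function $(f(x_1)+f(x_2))/2$ is admissible. It is again a convex combination of first-layer firing times, so its excitatory depth is at most $2$. Its region graph has maximum degree at most $8$, has no cut vertex, and contains a grid whose side is the number of pieces of $f$.
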